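# A short proof of the local optimality conditions for multiset graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Krylyuk characterized the local maximizers of a quadratic program for multiset graph partitioning whose symmetric weight matrix satisfies $a_{ii}+a_{jj}\ge 2a_{ij}$. We prove their theorem from first principles. One longest-path lemma replaces the Karush–Kuhn–Tucker theorem, the second-order theory of quadratic programming, and the decomposition of feasible directions into path matrices.

**Key words:** Graph partitioning, quadratic programming, optimality conditions, node potentials

**AMS(MOS) subject classifications:** 90C35, 90C27, 90C20

## 1. Introduction

The multiset partitioning problem asks for a division of the $n$ vertices of a weighted graph into $k$ sets of prescribed sizes that cuts as little edge weight as possible. The sizes form a vector $\mathbf m$ of positive integers with sum $n$. Place the edge weights off the diagonal of a symmetric $n$ by $n$ matrix $\mathbf A$, and choose the diagonal so that

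$$a_{ii}+a_{jj}\ge 2a_{ij}\quad\text{for all } i \text{ and } j.$$

With $\mathbf 1$ denoting a vector of ones, consider the following program in an $n$ by $k$ matrix $\mathbf X$:

$$\begin{aligned}&\text{maximize } \operatorname{trace}\mathbf X^\top\mathbf A\mathbf X\\ &\text{subject to } \mathbf{X1}=\mathbf 1,\quad \mathbf X^\top\mathbf 1=\mathbf m,\quad \mathbf X\ge\mathbf 0.\end{aligned}\tag{1}$$

A feasible 0/1 matrix encodes a partition, and its objective value is a constant minus twice the weight of the cut. Hager and Krylyuk showed in [6] that (1) has a 0/1 solution, and in [7, Thm. 2.1] they characterized its local maximizers.

Their proof of this characterization rests on three results. The Karush–Kuhn–Tucker theorem supplies multipliers. The theorem of Contesse [3] and Borwein [2] reduces local optimality to a copositivity condition on the critical cone. Finally, a cycle-finding algorithm and an induction on supports decompose each member of that cone into path matrices.

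In this paper, we prove the full theorem without these three results, or any other cited result. We use one lemma about linear functions. Applied to the gradient, it produces the multipliers. Applied to each of the two factors in the objective, it proves sufficiency. The delicate point in the second-order theory is uniform control of the directions just outside the critical cone. That issue does not arise here, since only finitely many pairs of directions are examined.

The lemma adapts the classical construction of node potentials in network flow theory, in the approximate form known as $\varepsilon$-optimality (see Bertsekas [1] and Goldberg and Tarjan [4]). Treating the two factors of a quadratic as separate variables is a device used by Konno [9] for convex maximization. The short computation showing that condition (P2) below is necessary is essentially that of [7]. Our contribution is the sufficiency argument, and the reduction of the whole theorem to one lemma. Related optimality conditions for two sets appear in [6, 8]. Hager and Hungerford [5] develop a broader theory for general polyhedra, expressed through an edge description of the feasible set; no such description is needed here.

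## 2. Local optimality conditions

We keep the terminology of [7]. For $n$ by $k$ matrices, write

$$\mathbf Y\cdot\mathbf Z=\sum_{i,j}y_{ij}z_{ij},\qquad \|\mathbf Y\|=\sum_{i,j}|y_{ij}|,\qquad b(\mathbf Y,\mathbf Z)=\operatorname{trace}\mathbf Y^\top\mathbf A\mathbf Z=(\mathbf{AY})\cdot\mathbf Z.$$

The form $b$ is symmetric. The set of positions where $\mathbf Y$ is nonzero is $\operatorname{supp}\mathbf Y$.

Take $l\ge2$ distinct rows $r_1,\dots,r_l$ and $l$ distinct columns $c_1,\dots,c_l$, and put $r_{l+1}=r_1$. The corresponding *path matrix* has $+1$ in the positions $(r_s,c_s)$, has $-1$ in the positions $(r_{s+1},c_s)$, and is zero elsewhere. Its row and column sums vanish. The set of all path matrices is $\mathscr P$.

The first-order conditions at a feasible $\mathbf X$ ask for $\boldsymbol\lambda\in\mathbf R^n$, $\boldsymbol\mu\in\mathbf R^k$, and an $n$ by $k$ matrix $\boldsymbol\omega$ with

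$$2\mathbf{AX}+\boldsymbol\lambda\mathbf 1^\top+\mathbf 1\boldsymbol\mu^\top+\boldsymbol\omega=\mathbf 0,\quad \boldsymbol\omega\ge\mathbf 0,\quad \boldsymbol\omega\cdot\mathbf X=0.\tag{2}$$

Given a solution of (2), let $\Omega_0=\{(i,j):\omega_{ij}=0\}$ and

$$\mathscr P_{\mathbf X}(\Omega_0)=\{\mathbf P\in\mathscr P:\ \operatorname{supp}\mathbf P\subset\Omega_0,\ p_{ij}\ge0\text{ whenever }x_{ij}=0\}.$$

**Theorem 2.1** (Hager and Krylyuk [7]). *Let $\mathbf X$ be feasible in (1), and let $a_{ii}+a_{jj}\ge2a_{ij}$ for all $i$ and $j$. Then $\mathbf X$ is a local maximizer of (1) if and only if both of the following hold:*

(P1) *The system (2) has a solution $\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\omega$.*

(P2) *$b(\mathbf P,\mathbf P)=0$ and $b(\mathbf P,\mathbf Q)\le0$ for all $\mathbf P,\mathbf Q\in\mathscr P_{\mathbf X}(\Omega_0)$.*

*For sufficiency it is enough that (P2) hold for one solution of (2). At a local maximizer it holds for every solution.*

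In [7] these points are called local minimizers. Since (1) is a maximization, that word must be read as referring to the cut weight.

For the proof, fix a feasible $\mathbf X$ and define the finite set of directions

$$\mathscr D=\{\mathbf 0\}\cup\{\mathbf P\in\mathscr P:\ p_{ij}\ge0\text{ whenever }x_{ij}=0\}.$$

If (2) holds and $\mathbf P\in\mathscr D$, taking the dot product with $\mathbf P$ gives $2b(\mathbf X,\mathbf P)=-\boldsymbol\omega\cdot\mathbf P$. Every term $\omega_{ij}p_{ij}$ is nonnegative, because $\omega_{ij}>0$ forces $x_{ij}=0$. Thus (2) implies that

$$b(\mathbf X,\mathbf P)\le0\ \text{ for }\mathbf P\in\mathscr D,\ \text{ with equality exactly when }\mathbf P\in\mathscr P_{\mathbf X}(\Omega_0)\cup\{\mathbf 0\}.\tag{3}$$

**Lemma 2.2.** *Let $\mathbf G$ be any $n$ by $k$ matrix, and let $\delta=\max_{\mathbf P\in\mathscr D}\mathbf G\cdot\mathbf P\ge0$. There are vectors $\boldsymbol\lambda$ and $\boldsymbol\mu$ for which $\mathbf H=\mathbf G+\boldsymbol\lambda\mathbf 1^\top+\mathbf 1\boldsymbol\mu^\top$ satisfies*

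$$h_{ij}\le\delta\ \text{ for all } i,j,\qquad h_{ij}\ge-\delta\ \text{ whenever }x_{ij}>0.\tag{4}$$

*Consequently, if $\mathbf W$ is feasible in (1) and $\|\mathbf W-\mathbf X\|\le\varepsilon$, then*

$$\mathbf G\cdot\mathbf W\le\mathbf G\cdot(\mathbf X+\varepsilon\mathbf P)\quad\text{for some }\mathbf P\in\mathscr D.\tag{5}$$

*Proof.* Form a directed graph whose nodes are the rows and the columns. Draw an arc of length $g_{ij}-\delta$ from each row $i$ to each column $j$. When $x_{ij}>0$, also draw the reverse arc, with length $-g_{ij}-\delta$. A simple cycle $r_1\to c_1\to\cdots\to r_l\to c_l\to r_1$ has length $\mathbf G\cdot\mathbf P-2l\delta\le0$, where $\mathbf P\in\mathscr D$ is its path matrix ($\mathbf P=\mathbf 0$ if $l=1$).

Deleting cycles therefore never shortens a walk, so among the walks ending at a given node, the empty walk included, there is a longest one. Call its length $\lambda_i$ at row $i$ and $-\mu_j$ at column $j$. Extending a longest walk by one arc gives

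$$\lambda_i+g_{ij}-\delta\le-\mu_j,\qquad\text{and}\qquad-\mu_j-g_{ij}-\delta\le\lambda_i\ \text{ if }x_{ij}>0.$$

This is (4).

The matrix $\mathbf Y=\mathbf W-\mathbf X$ has zero row and column sums, and $y_{ij}<0$ only if $x_{ij}>0$. Hence $\mathbf G\cdot\mathbf Y=\mathbf H\cdot\mathbf Y\le\delta\|\mathbf Y\|\le\varepsilon\delta$, which is (5) for any $\mathbf P$ attaining $\delta$. □

*Proof of Theorem 2.1.* Let $\mathbf X$ be a local maximizer and let $\mathbf P,\mathbf Q\in\mathscr D$. For all small $\varepsilon>0$ the matrix $\mathbf X+\varepsilon(\mathbf P+\mathbf Q)$ is feasible, and so

$$2b(\mathbf X,\mathbf P+\mathbf Q)+\varepsilon\,b(\mathbf P+\mathbf Q,\mathbf P+\mathbf Q)\le0.\tag{6}$$

Taking $\mathbf Q=\mathbf 0$ and letting $\varepsilon\to0$ shows that $\delta=0$ in Lemma 2.2 when $\mathbf G=2\mathbf{AX}$. By (4), $\boldsymbol\omega=-\mathbf H$ then satisfies (2), which proves (P1).

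Now take any solution of (2) and any $\mathbf P,\mathbf Q\in\mathscr P_{\mathbf X}(\Omega_0)$. By (3) and (6),

$$b(\mathbf P,\mathbf P)+2b(\mathbf P,\mathbf Q)+b(\mathbf Q,\mathbf Q)\le0.$$

Each nonzero column of $\mathbf P$ is a difference $\mathbf e_i-\mathbf e_j$ of unit vectors, and contributes $a_{ii}+a_{jj}-2a_{ij}\ge0$ to $b(\mathbf P,\mathbf P)$. Thus $b(\mathbf P,\mathbf P)\ge0$, and likewise $b(\mathbf Q,\mathbf Q)\ge0$. It follows that $b(\mathbf P,\mathbf Q)\le0$, and the case $\mathbf Q=\mathbf P$ gives $b(\mathbf P,\mathbf P)=0$. This proves (P2).

For the converse, assume (P1) and (P2). For $\mathbf P,\mathbf Q\in\mathscr D$,

$$b(\mathbf X+\varepsilon\mathbf P,\mathbf X+\varepsilon\mathbf Q)-b(\mathbf X,\mathbf X)=\varepsilon\,[\,b(\mathbf X,\mathbf P)+b(\mathbf X,\mathbf Q)\,]+\varepsilon^2\,b(\mathbf P,\mathbf Q).\tag{7}$$

By (3), the bracket is negative unless both $\mathbf P$ and $\mathbf Q$ lie in $\mathscr P_{\mathbf X}(\Omega_0)\cup\{\mathbf 0\}$. In that case the bracket is zero, and $b(\mathbf P,\mathbf Q)\le0$ by (P2). Since $\mathscr D$ is finite, a single $\varepsilon>0$ makes (7) nonpositive for all $\mathbf P,\mathbf Q\in\mathscr D$.

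Let $\mathbf W$ be feasible with $\|\mathbf W-\mathbf X\|\le\varepsilon$. Apply (5) with $\mathbf G=\mathbf{AW}$ to obtain $\mathbf P\in\mathscr D$, and then with $\mathbf G=\mathbf A(\mathbf X+\varepsilon\mathbf P)$ to obtain $\mathbf Q\in\mathscr D$. This gives

$$b(\mathbf W,\mathbf W)\le b(\mathbf X+\varepsilon\mathbf P,\mathbf W)\le b(\mathbf X+\varepsilon\mathbf P,\mathbf X+\varepsilon\mathbf Q)\le b(\mathbf X,\mathbf X),\tag{8}$$

so $\mathbf X$ is a local maximizer. □

The same argument gives the criterion for strict local optimality in [7, Cor. 2.4], whose original proof makes a further appeal to [2].

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, $\mathbf X$ is a strict local maximizer if and only if (P1) holds and $\mathscr P_{\mathbf X}(\Omega_0)$ is empty.*

*Proof.* A strict local maximizer satisfies (P1) and (P2). If there were a $\mathbf P\in\mathscr P_{\mathbf X}(\Omega_0)$, then $b(\mathbf X,\mathbf P)=b(\mathbf P,\mathbf P)=0$. The objective would be constant along the feasible direction $\mathbf P$, contradicting strictness.

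For the converse, put

$$\tilde b(\mathbf U,\mathbf W)=b(\mathbf U,\mathbf W)+(\mathbf U-\mathbf X)\cdot(\mathbf W-\mathbf X).$$

Replacing $b$ by $\tilde b$ on the left of (7) adds $\varepsilon^2\,\mathbf P\cdot\mathbf Q$ on the right. By (3), the bracket is now negative unless $\mathbf P=\mathbf Q=\mathbf 0$, so again a single $\varepsilon>0$ makes all these expressions nonpositive. Since $\tilde b$ is affine in each argument, two applications of (5) give (8) for $\tilde b$. Thus

$$b(\mathbf W,\mathbf W)+(\mathbf W-\mathbf X)\cdot(\mathbf W-\mathbf X)\le b(\mathbf X,\mathbf X)$$

for every feasible $\mathbf W$ with $\|\mathbf W-\mathbf X\|\le\varepsilon$, and the local maximum is strict. □
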